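# Permanent Stagnation of Flexible GMRES with Deflated Restarting on Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether deflated restarting can destroy the convergence of a flexible minimum residual method. For FGMRES-DR$(m,k)$, retaining the $k$ harmonic Ritz values of smallest modulus, it can, in exact arithmetic and for Hermitian positive definite matrices. Suppose that $A$ has $d$ simple eigenvalues sufficiently larger than the rest, with $m-k\le d\le m-1$, and that the right-hand side satisfies a grade condition. If the first preconditioned vector is multiplied by a positive number $\alpha\ne1$ and no other preconditioning is ever applied, the iterates converge without breakdown to a vector that is not the solution. The separation required depends on $\alpha$ and on the other data. In the worst case, the critical size of $|\alpha-1|$ is of order $\kappa(A)^{-1/2}$. For every $m\ge3$, $1\le k<m$ and $\ell\ge1$, the same failure occurs on an open set of symmetric positive definite systems when the preconditioner consists of $\ell$ inner GMRES steps. On all these systems, each cycle of FGCRO-DR or of restarted FGMRES reduces the residual by a factor bounded away from one.

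**Key words.** flexible Krylov subspace methods, deflated restarting, harmonic Ritz vectors, stagnation, variable preconditioning

**AMS subject classifications.** 65F10, 65F08, 65F15

## 1. Introduction

Flexible GMRES (FGMRES) [12] accepts a different preconditioner at every step, so that the preconditioner may itself be an iterative solver. Deflated restarting [9] compensates for limited memory by carrying a few harmonic Ritz vectors from one cycle to the next. Two methods combine these ideas: FGMRES-DR, due to Giraud, Gratton, Pinel and Vasseur [5], and FGCRO-DR, due to Carvalho, Gratton, Lago and Vasseur [1], which extends GCRO-DR [10]. They coincide for a fixed preconditioner. For a variable one, they are compared in [1] through a collinearity condition. The experiments there use symmetric positive definite matrices and two or four inner GMRES steps. The two methods give different residual histories but similar performance, and stagnation is left outside the analysis.

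The two methods resume from different vectors. FGCRO-DR preconditions the residual, whereas FGMRES-DR preconditions the part of the residual orthogonal to the retained harmonic Ritz vectors. We ask whether this difference can decide if the iteration converges at all. For a positive definite matrix one would expect not, since restarted FGMRES with inner GMRES converges and deflation is meant to add information.

Several other kinds of failure are known. Breakdown and stagnation within an FGMRES cycle are discussed in [12, 13], and Vuik [14] compares preconditioning the Arnoldi vector with preconditioning the residual. The closest quantitative results are due to Güttel and Nyman [6], who show that unrestarted FGMRES converges if all inner relative residuals are at most $1/2$ and can stagnate otherwise; see also [7]. Those results do not involve deflation, and a plain restart ends such stagnation whenever the inner solver reduces the residual. Embree [3] exhibits permanent stagnation of restarted GMRES for nonsymmetric matrices. The difficulties of deflated restarting treated in [8, 11] come from rounding errors, and in [4, 8] FGMRES-DR converges where restarted FGMRES stagnates. We know of no earlier example in which deflated restarting causes nonconvergence on a positive definite system in exact arithmetic.

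We give three results of this kind.

1. For matrices with between $m-k$ and $m-1$ sufficiently large outlying eigenvalues, and under a grade condition on the right-hand side, rescaling one preconditioned vector makes FGMRES-DR converge to a wrong answer (Theorem 3.5). The same rescaling has no effect on FGMRES.
2. For $m\ge3$, the failure also occurs with any fixed number of inner GMRES steps, on an open set of symmetric positive definite systems (Theorems 3.6 and 3.7). This includes the parameter choices used in [1], although the matrices are different.
3. The worst-case critical size of the rescaling is of order $\kappa^{-1/2}$, where $\kappa$ is the condition number (Theorem 4.1).

The mechanism is as follows. Each retained vector $y$ is stored with a preconditioned partner $z$, and $z$ is never recomputed from $y$. Once the preconditioner has varied, $y$ can have sizable components along the eigenvectors of the large eigenvalues although $z$ has almost none. Orthogonalizing the residual against $y$ introduces these components. The new Arnoldi steps are spent on them, and the next restart returns almost the same $y$.

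Section 2 describes the methods. Section 3 proves a trapping criterion and applies it. Section 4 gives conditions under which the failure is impossible, and section 5 concludes.

## 2. Flexible deflated restarting

### 2.1. General setting

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $X^\dagger$ for the pseudoinverse, and $\Pi_{X^\perp}=I-XX^\dagger$. The grade of $b$ with respect to $A$ is the maximal dimension of the Krylov spaces $\mathcal K_j(A,b)$. Smoothness refers to real and imaginary parts. HPD stands for Hermitian positive definite.

**Setting.** We solve $Ax=b$ from the zero initial guess, in exact arithmetic, with $1\le k<m$. The initial FGMRES$(m)$ cycle is cycle 0, and $r_i$ is the residual at the end of cycle $i$. GMRES$(\ell)$ denotes the preconditioner that performs $\ell$ unpreconditioned GMRES steps from zero. Thus $A\mathcal M(v)$ is the orthogonal projection of $v$ onto $A\mathcal K_\ell(A,v)$. In particular, GMRES(1) is

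$$\mathcal M(v)=\frac{(Av)^Hv}{\|Av\|^2}\,v .$$

### 2.2. FGMRES-DR as an iteration on states

We use the algorithm as given in [1, Algorithm 1]. A cycle ends with a relation $AZ_m=V_{m+1}\bar H_m$ and a residual $r$. Put $\mathcal W=\operatorname{range}V_m$ and $\mathcal V=\operatorname{range}V_{m+1}$, and define $T:\mathcal W\to\mathcal V$ by $TV_m=AZ_m$.

If $T$ is injective and $r\ne0$, then $r$ spans the orthogonal complement of $T\mathcal W$ in $\mathcal V$. The harmonic Ritz condition $Ty-\theta y\perp T\mathcal W$ then reads $Ty-\theta y\in\operatorname{span}(r)$. Hence the harmonic Ritz values are the eigenvalues, possibly infinite, of the pencil

$$T-\theta I:\ \mathcal W\to\mathcal V/\operatorname{span}(r). \tag{2.1}$$

The method retains the deflating subspace of the $k$ values of smallest modulus. This is the span of their harmonic Ritz vectors, completed by generalized eigenvectors if a value is defective. For a basis $Y$ of this subspace,

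$$TY=Y\Theta+r\beta=\Pi_{r^\perp}Y\Theta , \tag{2.2}$$

where $\Theta\in\mathbb C^{k\times k}$ is nonsingular and $\beta$ is a row vector. We call $(S,\Theta)$, with $S=[Y,r]$, the *state*. The iterates do not depend on the choice of the basis $Y$.

The next cycle starts from $v_{k+1}=\Pi_{Y^\perp}r/\|\Pi_{Y^\perp}r\|$ [1, Lemma 3.5]. For $j=k+1,\dots,m$, it obtains $v_{j+1}$ by orthonormalizing $A\mathcal M(v_j)$ against $Y,v_{k+1},\dots,v_j$. The new map $T$ agrees with the old one on $\operatorname{range}Y$ and satisfies $Tv_j=A\mathcal M(v_j)$. The new residual is the projection of $r$ onto the orthogonal complement of the range of the new $T$. The evolution of the state therefore depends only on the map $f=A\mathcal M$, and the vectors $v_j$ depend only on $f$ and $S$.

**Breakdown and stagnation.** We call a cycle *regular* if:

- no Arnoldi step breaks down, $T$ is injective, and $r\ne0$;
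- the pencil (2.1) is regular, and the retained values are strictly smaller in modulus than the others;
- $r\notin\operatorname{range}Y$.

These conditions are open, and the state after a regular cycle can be chosen to depend continuously on the data. For real data the retained values are closed under conjugation, so $k$ never needs adjusting.

**Definition 2.1.** FGMRES-DR is *trapped* on $(A,b)$ if all its cycles are regular and its iterates converge to a vector different from $A^{-1}b$. It is *robustly trapped* if this holds on a neighborhood of $(A,b)$ in $\mathbb C^{n\times n}\times\mathbb C^n$.

### 2.3. FGCRO-DR and restarted FGMRES

For comparison we record a consequence of the classical minimal residual estimate [2].

**Proposition 2.2.** *Let $A$ be HPD with condition number $\kappa$, and let each preconditioner be a positive multiple of the identity or GMRES$(\ell)$. Then the first step of every cycle of FGMRES$(m)$ or FGCRO-DR$(m,k)$ multiplies the residual norm by at most $(\kappa-1)/(\kappa+1)$.*

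*Proof.* In both methods the search space contains $\mathcal M(r)$, where $r$ is the current residual. This vector is either a nonzero multiple of $r$ or a correction at least as good as the best multiple of $r$. ∎

Both methods therefore converge in this setting, provided that a breakdown, should one occur, is followed by a fresh restart.

## 3. Analysis of permanent stagnation

### 3.1. Cycles that make little progress

Consider a cycle that starts from a state $(S,\Theta)$. Let the columns of $N$ be nonzero multiples of $v_{k+1},\dots,v_m$, in this order. Fix a scalar $\sigma\ne0$ and put

$$F=\sigma^{-1}TN,\qquad U=[Y,r,F],\qquad g=F^Hr .$$

The matrix $U$ has full column rank exactly when $S$ has full rank and the Arnoldi steps do not break down. Except in section 4.1, we take $\sigma=1$ and $N=[v_{k+1},\dots,v_m]$.

We first show that a cycle with small $g$ leaves the whole state almost unchanged, because all its new harmonic Ritz values are large.

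**Lemma 3.1.** *For every $K\ge1$ there are $\eta,L>0$, depending only on $K,m,k$, with the following property. Suppose that $U$ has full column rank and that*

$$\|U\|,\ \|U^\dagger\|,\ \|N\|,\ \|\Theta/\sigma\|\le K,\qquad\|g\|\le\eta .$$

*Then the cycle is regular, and the next state $(S',\Theta')$ can be chosen so that*

$$S'=S+UG,\qquad \|G\|+\|(\Theta'-\Theta)/\sigma\|\le L\|g\| .$$

*Proof.* Dividing $T$ by $\sigma$ only rescales the harmonic Ritz values, so we may take $\sigma=1$. All implied constants depend only on $K,m,k$.

Since $\Theta$ is nonsingular, (2.2) shows that the new space $T\mathcal W$ is the range of $C=[\Pi_{r^\perp}Y,F]$. We have $\|r\|\ge1/K$, and $[C,r]$ is obtained from $U$ by bounded column operations with bounded inverse. Hence $C$ has rank $m$ and $C^\dagger$ is bounded. As $C^Hr=(0,g)$, the new residual $r'=r-CC^\dagger r$ differs from $r$ by a vector with coordinates $O(\|g\|)$ in the basis $U$. For small $\eta$ it is therefore a nonzero multiple of

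$$r+Ya+Fc,\qquad a,c=O(\|g\|).$$

Write $N=YN_1+rN_2+FN_3$. The three coefficient matrices and $\beta$ are bounded. Moreover, $N_3$ is strictly upper triangular, because $v_{k+j}$ is a combination of $Y$, $r$ and the first $j-1$ columns of $F$. In the bases $[Y,N]$ of $\mathcal W$ and $[Y,F]$ of $\mathcal V/\operatorname{span}(r')$, the pencil (2.1) is

$$B_1-\theta B_2=\begin{bmatrix}\Theta-a\beta&0\\-c\beta&I\end{bmatrix}-\theta\begin{bmatrix}I&N_1-aN_2\\0&N_3-cN_2\end{bmatrix}.$$

For $a=0$ and $c=0$ its determinant is $\det(\Theta-\theta I)$, since $N_3$ is nilpotent, and its inverse is uniformly bounded on the circle $|\theta|=K+1$. For small $\eta$ the pencil thus has exactly $k$ eigenvalues inside this circle and none on it. These are the retained values.

The projector onto their right deflating subspace is

$$\mathcal P=\frac1{2\pi\mathrm i}\oint_{|\theta|=K+1}(\theta B_2-B_1)^{-1}B_2\,d\theta .$$

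For $a=0$ and $c=0$ it fixes $E=\begin{bmatrix}I_k\\0\end{bmatrix}$, so in general $\mathcal PE=E+O(\|g\|)$. Take $Y'=[Y,N]\mathcal PE$. The first $k$ rows of $B_1\mathcal PE=B_2\mathcal PE\,\Theta'$ give $\Theta'=\Theta+O(\|g\|)$. Finally, $S'$ has full rank for small $\eta$ because it is close to $S$. ∎

**Proposition 3.2.** *Suppose that cycle 0 is regular and ends in the state $(S_0,\Theta_0)$, and that one map $f=A\mathcal M$ is used in all later cycles. Let $|X|=\|\Sigma X\|$ for a nonsingular matrix $\Sigma$, and let $\mathcal B=\{S:|S-S_*|\le R\}$. Suppose that $N$ and $F$ are continuously differentiable functions of $S\in\mathcal B$. Let $K,\eta,L$ be as in Lemma 3.1, put $g_0=F(S_0)^Hr_0$, and assume the following.*

- **(H1)** *On $\mathcal B$, the matrix $U$ has full rank and $\|U\|,|U|,\|U^\dagger\|,\|N\|<K$. Also, $\|\Theta_0/\sigma\|<K-1$.*
- **(H2)** *$\|(dF(S)\Delta)^Hr'\|<|\Delta|/(2KL)$ for all $S\in\mathcal B$, $[Y',r']\in\mathcal B$ and $\Delta\ne0$.*
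- **(H3)** *$|S_0-S_*|<R/2$ and $\|g_0\|<\min\{\eta,\ 1/(2L),\ R/(4KL)\}$.*

*Then FGMRES-DR is trapped, and $|S_i-S_0|\le2KL\|g_0\|$ for all $i$.*

*Proof.* Let $g_i=F(S_i)^Hr_i$. We prove by induction that $S_i\in\mathcal B$, $\|\Theta_i/\sigma\|\le K$ and $\|g_i\|\le2^{-i}\|g_0\|$. If this holds up to index $i$, Lemma 3.1 shows that the next cycle is regular and that

$$|S_{i+1}-S_i|\le KL\|g_i\|,\qquad\|(\Theta_{i+1}-\Theta_i)/\sigma\|\le L\|g_i\| .$$

Summing these bounds and using (H1) and (H3) gives the first two assertions for $i+1$. The minimum residual property gives $F(S_i)^Hr_{i+1}=0$. Hence, by (H2) and the convexity of $\mathcal B$,

$$\|g_{i+1}\|=\|(F(S_{i+1})-F(S_i))^Hr_{i+1}\|\le\frac{|S_{i+1}-S_i|}{2KL}\le\frac{\|g_i\|}2 .$$

The residuals therefore converge, and their norms are at least $1/K$. The iterates $A^{-1}(b-r_i)$ converge as well. ∎

The hypotheses are strict inequalities on a compact set. They survive small changes of $(S_0,\Theta_0)$, and $C^1$-small changes of $f$ near the vectors at which it is evaluated. Consequently the trapping is robust whenever the preconditioners depend smoothly on the matrix and the vector at these points.

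### 3.2. Systems with large outlying eigenvalues

Let $m-k\le d\le m-1$ and $q=m-d$, so that $1\le q\le k$. We consider the systems

$$A_\delta=\begin{bmatrix}A_1&0\\0&\delta A_2\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\b_2\end{bmatrix},\qquad0<\delta\le1, \tag{3.1}$$

where $A_1$ and $A_2$ are HPD and $A_1$ has order $d$. We assume that **$b_1$ has grade $d$ with respect to $A_1$, and $b_2$ has grade at least $q+1$ with respect to $A_2$**. If $A_1$ has simple eigenvalues and $A_2$ has at least $q+1$ distinct ones, this holds for almost every $b$. The block diagonal form is no restriction, since the methods are unitarily invariant.

We identify vectors of either block with their extensions by zero. Put

$$A_*=\operatorname{diag}(A_1,0),\qquad \mathcal E=\operatorname{range}A_*,\qquad \mathcal K=\mathcal K_q(A_2,b_2),\qquad \mathcal W_*=\mathcal E\oplus\mathcal K .$$

Let $r_*$ be the residual of $q$ GMRES steps for $A_2x=b_2$. Then

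$$A_*r_*=0,\qquad b^Hr_*=\|r_*\|^2>0,\qquad r_*\notin\mathcal W_* . \tag{3.2}$$

The last assertion holds because $r_*\perp A_2\mathcal K$, so that $r_*\in\mathcal K$ would imply $r_*^HA_2r_*=0$.

We treat two preconditioning strategies.

- **(S)** The first preconditioned vector of cycle 0 is $z_1=\alpha v_1$, with $\alpha>0$. Every other preconditioner, in every cycle, is the identity.
- **(G)** Every preconditioner is GMRES(1), and $d=m-1$.

In both cases cycle 0 has $z_j=\alpha_jv_j$ with $\alpha_j>0$. Thus $\mathcal W=\mathcal K_m(A_\delta,b)$ and $T=A_\delta D$, where

$$D=I+\sum_{j\le m}(\alpha_j-1)v_jv_j^H .$$

In case (S), $D=I+(\alpha-1)\hat b\hat b^H$ with $\hat b=b/\|b\|$. In case (G), $b$ has grade $m$ with respect to $A_*$. The vectors $v_1,\dots,v_m$ then extend smoothly to $\delta=0$, where they tridiagonalize $A_*$ to an unreduced matrix. In particular $A_*v_j\ne0$, so the $\alpha_j$ extend smoothly and remain positive. In either case, let $D_*$ be the value of $D$ at $\delta=0$, and put $T_*=A_*D_*$.

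**Lemma 3.3.** *For small $\delta>0$, cycle 0 is regular. Its final state can be chosen to depend smoothly on $\delta$ up to $\delta=0$, and in case (S) also on $\alpha$, locally. Its limit is $S_*=[Y_*,r_*]$, $\Theta_*$, where $\mathcal Y=\operatorname{range}Y_*$ is the invariant subspace of $T_*|_{\mathcal W_*}$ for its $k$ smallest eigenvalues. Moreover,*

$$D_*^{-1}\mathcal K\subset\mathcal Y,\qquad\mathcal Y+\mathcal E=\mathcal W_* .$$

*If $d=m-k$, then $\mathcal Y=D_*^{-1}\mathcal K$ and $\Theta_*=0$.*

*Proof.* Let $\chi$ be the polynomial of degree $d$ with $\chi(0)=1$ and $\chi(A_1)=0$. The polynomials $\lambda^j\chi(\lambda)$, $0\le j<q$, and $\lambda^j$, $q\le j<m$, form a basis of the polynomials of degree less than $m$. Hence $\mathcal K_m(A_\delta,b)$ is spanned by the vectors

$$\begin{bmatrix}0\\A_2^j\chi(\delta A_2)b_2\end{bmatrix}\quad(0\le j<q),\qquad\begin{bmatrix}A_1^jb_1\\\delta^jA_2^jb_2\end{bmatrix}\quad(q\le j<m),$$

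which we collect in a matrix $W_\delta$. Raising each exponent $j$ by one gives a spanning set of $A_\delta\mathcal K_m(A_\delta,b)$. Both sets are polynomial in $\delta$. At $\delta=0$ they are bases of $\mathcal W_*$ and of $\mathcal E\oplus A_2\mathcal K$, respectively. Thus $r_0$ is smooth in $\delta$, with limit $r_*$.

By (3.2), $[W_\delta,r_0]$ has full rank for small $\delta\ge0$. There is therefore no breakdown for $\delta>0$, and

$$TW_\delta=W_\delta G_\delta+r_0\beta_\delta$$

with $G_\delta$ smooth up to $\delta=0$. The harmonic Ritz values are the eigenvalues of $G_\delta$. Since $T_*\mathcal W_*=\mathcal E\subset\mathcal W_*$, the matrix $G_0$ represents $T_*|_{\mathcal W_*}$.

This operator is similar to a positive semidefinite one. Its kernel is $D_*^{-1}\mathcal K$, of dimension $q\le k$, and its range is $\mathcal E$. Its $d$ positive eigenvalues are simple. Indeed, on $\mathcal K_{d+1}(A_*,b)\supset\mathcal E$, it is represented in the Lanczos basis by an unreduced tridiagonal matrix times a positive diagonal one. The $k$ smallest eigenvalues are thus separated from the others, and their invariant subspace depends smoothly on the parameters. All the assertions follow. ∎

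**Lemma 3.4.** *In case (S) or (G), suppose that the matrix $U(S_*)$, computed with $A_*$, is defined and has full rank. Then for all sufficiently small $\delta>0$, FGMRES-DR is robustly trapped on $(A_\delta,b)$, and $\lim_ir_i=r_*+O(\delta)$.*

*Proof.* Near $(S,\delta)=(S_*,0)$ we have $F=A_\delta Z$, where $Z=[z_{k+1},\dots,z_m]$ is smooth in $(S,\delta)$. Take $\Sigma=I$. Then (H1) holds with a fixed $K$ for all small $R$ and $\delta$. Since $A_*r_*=0$, every $[Y',r']\in\mathcal B$ satisfies $\|A_\delta r'\|=O(R+\delta)$. Hence

$$\|(dF\,\Delta)^Hr'\|=\|(dZ\,\Delta)^HA_\delta r'\|=O(R+\delta)\|\Delta\| .$$

Fix $R$ so small that (H2) holds for all small $\delta$. By Lemma 3.3, $S_0-S_*=O(\delta)$ and $g_0=Z^HA_\delta r_0=O(\delta)$. This gives (H3), and Proposition 3.2 applies. ∎

### 3.3. One rescaled vector

**Theorem 3.5.** *Consider a system (3.1) satisfying the grade conditions, and strategy (S) with $\alpha>0$, $\alpha\ne1$. For every sufficiently small $\delta>0$, FGMRES-DR$(m,k)$ is robustly trapped. Its limiting residual is $r_*+O(\delta)$.*

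*Proof.* By Lemma 3.4, it suffices to show that the Arnoldi process for $A_*$, started from $S_*$, does not break down. Put $\epsilon=\alpha-1$ and $t=A_*\hat b$, and let $P$ be the orthogonal projector onto $\mathcal Y$. Then

$$A_*=T_*-\epsilon\,t\,\hat b^H . \tag{3.3}$$

*Part I: The first product.* The vector $v_{k+1}$ is a multiple of $(I-P)r_*$. By (3.2) and (3.3),

$$A_*(I-P)r_*=-T_*Pr_*+\epsilon\,(\hat b^HPr_*)\,t,\qquad T_*Pr_*\in\mathcal Y . \tag{3.4}$$

We claim that $\hat b^HPr_*>0$. Put $w=b_2/\|b_2\|$, $s=\hat b^Hw>0$ and $\omega=w^Hr_*$, which is positive by (3.2). The orthogonal projection of $r_*$ onto $\mathcal W_*$ is $\omega w+\tilde r$, where $\tilde r\in\mathcal K$ and $\tilde r\perp w$. Then $\tilde r\perp\hat b$, so $\tilde r=D_*^{-1}\tilde r\in\mathcal Y$ and $\hat b^HP\tilde r=0$.

Next, $D_*^{-1}w=w-(1-\alpha^{-1})s\hat b$ lies in $\mathcal Y$. Hence $(I-P)w=(1-\alpha^{-1})s(I-P)\hat b$, and

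$$\hat b^HPr_*=\omega s\left[1-(1-\alpha^{-1})\|(I-P)\hat b\|^2\right]>0 . \tag{3.5}$$

*Part II: The remaining steps.* Suppose that the process breaks down at step $j\le m$. Then the $j$-dimensional space $\mathcal V_j=\mathcal Y+\operatorname{span}(v_{k+1},\dots,v_j)$ contains $A_*v_{k+1},\dots,A_*v_j$. By (3.4) and (3.5), it contains $t$. By (3.3), it then contains $A_*\mathcal Y$, so it is invariant under $A_*$.

The vector $t$ is cyclic for $A_1$, so $\mathcal V_j\supset\mathcal E$. Therefore $\mathcal V_j$ contains $\mathcal Y+\mathcal E=\mathcal W_*$, and it also contains $r_*\notin\mathcal W_*$. Its dimension is at least $m+1$, a contradiction. ∎

Since $r_0=r_*+O(\delta)$ as well, all cycles after the initial one together change the residual by only $O(\delta)$.

#### 3.3.1. An illustration

Take $m=2$, $k=1$, $A_\delta=\operatorname{diag}(1,\delta,2\delta)$ and $b=(1,1,1)^T$. Then $r_*=(0,2,-1)^T/5$.

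For $\alpha=1$, the retained vector tends to a multiple of $(0,1,1)^T$ as $\delta\to0$, and the next cycle starts from a vector close to a multiple of $(0,1,-1)^T$. For $\alpha=2$, these limits become $(-1,2,2)^T$ and $(2,14,-13)^T$. The product of $A_\delta$ with the latter vector is $(2,14\delta,-26\delta)^T$, which is almost orthogonal to the residual. By Theorem 3.5, the relative residual of FGMRES-DR(2,1) converges to $1/\sqrt{15}+O(\delta)$.

### 3.4. Inner GMRES

We now show that the variation produced by an inner GMRES solver is enough to cause the failure. For $d=m-1$, diagonalize $A_1$. We call the following numbers the *parameters* of (3.1): the eigenvalues $0<\lambda_1<\dots<\lambda_{m-1}$ of $A_1$, the moduli of the components of $b_1$, and $\|b_2\|$. They range over a connected open subset of $\mathbb R^{2m-1}$.

**Theorem 3.6.** *Let $m\ge3$ and $1\le k<m$. There is a set of parameters of measure zero with the following property. For every system (3.1) with $d=m-1$ that satisfies the grade conditions and has parameters outside this set, FGMRES-DR$(m,k)$ preconditioned by GMRES(1) is robustly trapped for all sufficiently small $\delta>0$.*

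*Proof. Part I: An analytic condition.* Keep the notation $P,w,\omega$ of the previous proof, and put $\Pi=I-P$. Here $q=1$, so $r_*=\omega w+r_\perp$, with $0\ne r_\perp\perp\mathcal W_*$ and $A_*r_\perp=0$.

For the matrix $A_*$, GMRES(1) multiplies $v$ by a positive number whenever $A_*v\ne0$. Thus $U(S_*)$ is defined and has full rank if and only if the vectors $(\Pi A_*)^j\Pi r_*$, $0\le j\le m-k$, are independent. Equivalently, the Gram determinant $\Gamma$ of the vectors

$$(\Pi A_*)^j\Pi w\in\mathcal W_*,\qquad1\le j\le m-k,$$

is nonzero. The number $\Gamma$ depends only on the parameters. It is real analytic in them, because the eigenvalues of $T_*|_{\mathcal W_*}$ are real and simple. By Lemma 3.4, it suffices to find one point at which $\Gamma\ne0$.

*Part II: A point at which $\Gamma\ne0$.* Let $J$ be the symmetric tridiagonal matrix of order $m$ with diagonal entries $a_1,\dots,a_m$ and all off-diagonal entries equal to a small $\xi>0$. Choose $a_2,\dots,a_m$ as the solutions near 1 of

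$$a_j=a_j^2+2\xi^2\quad(2\le j<m),\qquad a_m=a_m^2+\xi^2 .$$

The trailing principal submatrix $J'$ of order $m-1$ is positive definite. Since $m\ge3$, we have $a_2=1-2\xi^2+O(\xi^4)$, and hence

$$\varrho:=1/(J'^{-1})_{11}=1-3\xi^2+O(\xi^4).$$

Set $a_1=\xi^2/\varrho$. Then $J$ is singular, positive semidefinite and unreduced. Its eigenvalues are simple, and $e_1$ has a nonzero component along each eigenvector. So $J$ is the Lanczos matrix of $(A_*,b)$ for an admissible choice of parameters.

The GMRES(1) coefficients are $\alpha_j=a_j/\|Je_j\|^2$. By construction,

$$\alpha_2=\dots=\alpha_m=1,\qquad\alpha_1^{-1}=\varrho+\xi^2/\varrho=1-2\xi^2+O(\xi^4)\ne1 .$$

Thus $D_*$ and $\mathcal Y$ are those of strategy (S) with $\alpha=\alpha_1$. The proof of Theorem 3.5 gives $\Gamma\ne0$. ∎

To treat $\ell\ge2$, we append $\ell-1$ remote eigenvalue clusters that carry very little of the right-hand side. Each cluster absorbs one root of the inner residual polynomial.

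**Theorem 3.7.** *Let $m\ge3$, $1\le k<m$, $\ell\ge1$ and $n\ge m+1+2m(\ell-1)$. There is a real symmetric positive definite system of order $n$ on which FGMRES-DR$(m,k)$ preconditioned by GMRES$(\ell)$ is robustly trapped.*

*Proof.* By Theorem 3.6 we may assume $\ell\ge2$. Fix a real family (3.1) of order $n-2m(\ell-1)$ with $d=m-1$ and $\Gamma\ne0$. Let $\Lambda=\operatorname{diag}(1,\dots,2m)$ and $e=(1,\dots,1)^T\in\mathbb R^{2m}$. For $\tau,\nu>0$, put

$$\mathbf A=\operatorname{diag}\Big(A_\delta,\ \tfrac1\tau I+\Lambda,\ \dots,\ \tfrac{\ell-1}\tau I+\Lambda\Big),\qquad\mathbf b=(b,\nu e,\dots,\nu e).$$

For $v=(x,y_1,\dots,y_{\ell-1})$, we call $x$ the main part and the $y_p$ the auxiliary parts. We will choose $\delta$ first, then $\nu$, and finally $\tau$.

*Part I: The limit $\tau\to0$.* Let $\varphi(\lambda)=\prod_{p=1}^{\ell-1}(1-\lambda/p)$. Let $\psi_p$ be the Lagrange polynomial on the nodes $0,\dots,\ell-1$ with $\psi_p(p)=1$. The polynomials $\lambda\varphi(\tau\lambda)$ and $\psi_p(\tau\lambda)$, $1\le p<\ell$, form a basis of the polynomials of degree at most $\ell$ that vanish at zero. Thus $f_\tau(v)=\mathbf A\mathcal M(v)$ is the orthogonal projection of $v$ onto the span of $\mathbf A\varphi(\tau\mathbf A)v$ and the vectors $\psi_p(\tau\mathbf A)v$.

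These matrices are polynomials in $\tau$. At $\tau=0$, $\psi_p(\tau\mathbf A)$ is the projector onto the $p$th auxiliary block, and $\mathbf A\varphi(\tau\mathbf A)$ is

$$\operatorname{diag}(A_\delta,c_1\Lambda,\dots,c_{\ell-1}\Lambda),\qquad c_p=p\,\varphi'(p)\ne0 .$$

Let $\Omega$ be the set of vectors whose main and auxiliary parts are all nonzero. On $\Omega$ the $\ell$ limiting vectors are independent. Hence $f_\tau\to f_0$ in $C^1$ on compact subsets of $\Omega$, where

$$f_0(v)=\Big(\alpha(v)A_\delta x,\ \big(y_p+\alpha(v)c_p(\Lambda-\rho_pI)y_p\big)_{p}\Big), \tag{3.6}$$

$$\rho_p=\frac{y_p^H\Lambda y_p}{\|y_p\|^2},\qquad\alpha(v)=\frac{x^HA_\delta x}{\|A_\delta x\|^2+\sum_pc_p^2\|(\Lambda-\rho_pI)y_p\|^2}.$$

In Parts II and III we run the state iteration with $f_0$.

*Part II: Cycle 0.* For $\mu>0$, let $\Sigma_\mu$ be the matrix that divides the auxiliary parts by $\mu$. In the coordinates $\Sigma_\mu v$, the parameter $\mu$ enters (3.6) and the inner products only through a factor $\mu^2$ in front of the auxiliary contributions to $\alpha(v)$ and to the inner products. The Arnoldi recurrences therefore extend smoothly to $\mu=0$, as long as the scaled auxiliary parts are nonzero and the main parts do not break down.

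At $\mu=0$ the main parts follow the GMRES(1) iteration for $A_\delta$, with its coefficients $\alpha_j$ and $h_{ij}$. In the $p$th auxiliary block, the scaled parts $\hat y^{(j)}$ of the vectors $v_j$ satisfy

$$h_{j+1,j}\,\hat y^{(j+1)}=\alpha_jc_p\Lambda\hat y^{(j)}+\text{a combination of }\hat y^{(1)},\dots,\hat y^{(j)} . \tag{3.7}$$

Say that a vector has *degree* $j<2m$ if it equals $\pi(\Lambda)e$ for a polynomial $\pi$ of exact degree $j$. Such a vector is nonzero. Since $\alpha_jc_p\ne0$, each step of (3.7) raises the degree by exactly one.

Fix a small $\delta>0$, take $\mu=\nu$, and let $\nu\to0$. In the limit, $\hat y^{(j)}$ has degree $j-1$ for $j\le m+1$. Hence, for small $\nu$, all preconditioned vectors of cycle 0 lie in $\Omega$. The cycle is regular, because its Hessenberg matrix tends to that of the main system.

Now let $\delta\to0$ in these limiting quantities. The $\alpha_j$ and the $h_{j+1,j}$ with $j<m$ have positive limits, whereas $h:=h_{m+1,m}\to0$. So $\hat y^{(1)},\dots,\hat y^{(m)}$ converge, and $h\hat y^{(m+1)}$ converges to a vector of degree $m$. By Lemma 3.3, the coordinates of $Y$ in the basis $V_m$ converge. The coordinates of $r_0$ in the basis $V_{m+1}$ are bounded. The last of them has modulus tending to $\|r_\perp\|>0$, so it has a nonzero limit along a sequence of values of $\delta$.

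From now on take $\mu=\nu/h$. For each $\delta$ in this sequence, choose $\nu$ so small that, along the sequence,

$$\mu\to0,\qquad\Theta_0\to\Theta_*,\qquad\Sigma_\mu S_0\to\hat S .$$

By the preceding paragraph, the main part of $\hat S$ is $[Y_*,r_*]$. The auxiliary parts of its first $k$ columns vanish, and those of its last column have degree $m$.

*Part III: The later cycles.* Run the Arnoldi steps from $\hat S$ with $\delta=\mu=0$. The main part of $U$ has full rank because $\Gamma\ne0$, and the coefficients $\alpha_j$ are positive. By (3.7), the auxiliary parts of $v_{k+1},\dots,v_m$ have degrees $m,\dots,2m-k-1$, so they are nonzero. Hence $\Sigma_\mu N$ and $\Sigma_\mu F$ are smooth functions of $(\Sigma_\mu S,\delta,\mu)$ near $(\hat S,0,0)$, and the preconditioned vectors lie in $\Omega$ when $\mu>0$.

Take $\Sigma=\Sigma_\mu$ and the ball $\mathcal B$ centered at $\Sigma_\mu^{-1}\hat S$. For small $R,\delta,\mu$, hypothesis (H1) holds with a fixed $K$. Indeed, $\|U\|\le|U|$, and the least singular value of $U$ is at least that of its main part.

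By (3.6), the main part of $F$ is $A_\delta Z$ with $Z$ smooth. If $x'$ is the main part of $r'$, then

$$F(S)^Hr'=Z^HA_\delta x'+\mu^2\,\Psi ,$$

where $\Psi$ is smooth in the scaled variables. On $\mathcal B$ we have $\|A_\delta x'\|=O(R+\delta)$. The left-hand side of (H2) is therefore $O(R+\delta+\mu^2)|\Delta|$, and $g_0\to0$ along the sequence. Fix $R$ small, and then fix $(\delta,\nu)$ far enough along the sequence. Then (H1)–(H3) hold for $f_0$.

*Part IV: The choice of $\tau$.* The preconditioned vectors arising in cycle 0, or from any $S\in\mathcal B$, form a compact subset of $\Omega$. By Part I, the regularity of cycle 0 and (H1)–(H3) persist for $f_\tau$ when $\tau>0$ is small. For such a $\tau$, the space $\mathbf A\mathcal K_\ell(\mathbf A,v)$ has dimension $\ell$ at all these vectors. So GMRES$(\ell)$ is smooth there in both the matrix and the vector, and Proposition 3.2 gives robust trapping. ∎

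## 4. Conditions that exclude the failure

### 4.1. The critical size of the rescaling

Theorem 3.5 allows $\alpha$ arbitrarily close to 1, at the price of a large condition number. We now determine the order of this trade-off. Under strategy (S), cycle 0 has $\|Z_m-V_m\|=|\alpha-1|$.

**Theorem 4.1.**

*(a) Let $A$ be HPD with condition number $\kappa$. Suppose that cycle 0 satisfies*

$$\|Z_m-V_m\|\le\varepsilon<c_\kappa:=\frac{2\sqrt\kappa}{\kappa+1},$$

*and that all later preconditioners are the identity. Then every later cycle that is carried out multiplies the residual norm by at most $(1-\zeta^2)^{1/2}$, where $\zeta=(c_\kappa-\varepsilon)/(\kappa(1+\varepsilon))$. In particular, FGMRES-DR is not trapped.*

*(b) Fix a family (3.1) with $d=m-k$ that satisfies the grade conditions. There are $C,\epsilon_0>0$, independent of $\delta$ and $\alpha$, such that FGMRES-DR with strategy (S) is robustly trapped whenever*

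$$C\,\kappa(A_\delta)^{-1/2}\le|\alpha-1|\le\epsilon_0 .$$

*Proof. Part I: Assertion (a).* A restart multiplies $Z_m-V_m$ on the right by a matrix with orthonormal columns, and the later steps append zero columns. The bound $\|Z_m-V_m\|\le\varepsilon$ therefore holds in every cycle.

Let $r$ be the residual at the start of a cycle. The search space contains

$$u=Z_kV_k^Hr+(I-V_kV_k^H)r,\qquad\|u-r\|\le\varepsilon\|r\| .$$

The Kantorovich inequality $r^HAr\ge c_\kappa\|r\|\|Ar\|$ gives $|r^HAu|\ge(c_\kappa-\varepsilon)\|r\|\|Ar\|$. Also $\|Au\|\le\kappa(1+\varepsilon)\|Ar\|$. The cosine of the angle between $r$ and $Au$ is thus at least $\zeta$.

*Part II: Assertion (b).* Put $\epsilon=\alpha-1$. Since $\kappa(A_\delta)=O(1/\delta)$, it suffices to prove the assertion for $0<|\epsilon|\le c$ and $\delta\le c^2\epsilon^2$, with some small $c>0$. The implied constants below are independent of $c,\epsilon,\delta$.

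Write $S_*(\epsilon)$ for the limit in Lemma 3.3. That lemma, applied near $(\delta,\alpha)=(0,1)$, gives $S_0=S_*(\epsilon)+O(\delta)$ and $\Theta_0=O(\delta)$. We use Proposition 3.2 with $\Sigma=I$, center $S_*(\epsilon)$, and

$$R=c|\epsilon|,\qquad\sigma=\epsilon,\qquad N=[\Pi_{Y^\perp}r,\ \epsilon v_{k+2},\ \dots,\ \epsilon v_m].$$

Then $F=A_\delta N/\epsilon=[u,A_\delta v_{k+2},\dots,A_\delta v_m]$, where $u=A_\delta\Pi_{Y^\perp}r/\epsilon$.

Here $T_*\mathcal Y=0$. By (3.4) and (3.5), $u=\omega s\,t+O(|\epsilon|)$ at $S=S_*(\epsilon)$ and $\delta=0$. Consequently, on $\mathcal B$,

$$u=\omega s\,t+O(c),\qquad\|du\|=O(1/|\epsilon|).$$

Regard $v_{k+2},\dots,v_{m+1}$ as functions of $(S,u,\delta)$, with $u$ an independent variable. At the point $(S_*(0),\omega s\,t,0)$, the range of $S$ is orthogonal to $\mathcal E$, and these vectors are the $d$ Lanczos vectors of $(A_1,t)$. They are therefore smooth near this point, and $U$ has full rank there.

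It follows that, for small $c$, (H1) holds with a fixed $K$, and $\|dN\|=O(1)$. On $\mathcal B$ we have $\|A_\delta r'\|=O(c|\epsilon|)$, so

$$\|(dF\,\Delta)^Hr'\|\le|\epsilon|^{-1}\|dN\,\Delta\|\,\|A_\delta r'\|=O(c)\|\Delta\| .$$

Finally, $\|g_0\|\le|\epsilon|^{-1}\|N\|\|A_\delta r_0\|=O(\delta/|\epsilon|)=O(cR)$, and $\|S_0-S_*(\epsilon)\|=O(cR)$. Thus (H2) and (H3) hold for small $c$. ∎

### 4.2. Accurate inner solves

Theorem 3.7 concerns a fixed number of inner steps. An inner tolerance of $1/2$ rules out the failure. The recurrence below is that of Güttel and Nyman [6, Lemma 3.3] for unrestarted FGMRES. We add the observation that deflated restarts preserve it.

**Proposition 4.2.** *Let $A$ be nonsingular, and suppose that $\|v_j-Az_j\|\le\varepsilon\le1/2$ at every step of FGMRES-DR. Put $\gamma_0=0$ and $\gamma_j=\varepsilon/(1-\gamma_{j-1}^2)^{1/2}$. Then the $j$th Arnoldi step, counted across all cycles, multiplies the minimal residual norm by at most $\gamma_j\le1/\sqrt2$.*

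*Proof.* The bound $\gamma_j\le1/\sqrt2$ follows by induction. Before any step we have spaces $\mathcal W\subset\mathcal V=T\mathcal W\oplus\operatorname{span}(r)$, and a unit vector $v\in\mathcal V$ orthogonal to $\mathcal W$, which is about to be preconditioned. Let $P_{\mathcal W}$ be the orthogonal projector onto $\mathcal W$, and put $s=\|P_{\mathcal W}r\|/\|r\|$. Initially $s=0$.

Write $v=Ty+\zeta r/\|r\|$ with $y\in\mathcal W$, so that $|\zeta|=(1-s^2)^{1/2}$. If $z$ is the preconditioned vector, then

$$r-\frac{\|r\|}\zeta(Az-Ty)=\frac{\|r\|}\zeta(v-Az).$$

Hence the new residual satisfies $\|r'\|\le\varepsilon(1-s^2)^{-1/2}\|r\|$. For $s\le1/\sqrt2$ this is a strict decrease. So $T$ remains injective, and a breakdown can occur only with $r'=0$.

The new space $\mathcal W$ is the old $\mathcal V$. The projection of $r'$ onto it is orthogonal to the old $T\mathcal W$, and so is a multiple of $r$. Since $r^Hr'=\|r'\|^2$, the new value of $s$ is $\|r'\|/\|r\|$. A deflated restart keeps $r$ and replaces $\mathcal W$ by a subspace, so it cannot increase $s$. The result follows by induction. ∎

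## 5. Conclusion and perspectives

With variable preconditioning, the choice of restart vector can determine whether a deflated method converges. On open sets of positive definite systems, FGMRES-DR converges to a wrong answer, whereas every cycle of FGCRO-DR or of restarted FGMRES makes uniform progress. This gives FGCRO-DR an advantage for a single linear system, in addition to its ability to recycle subspaces. Within FGMRES-DR, the failure is excluded by an inner tolerance of $1/2$. In the setting of Proposition 2.2, it is also excluded by discarding the retained space after any cycle that misses a prescribed reduction factor below one.

Our results are asymptotic in the separation of the spectrum, and we have not computed the constants. For $\ell\ge2$ the systems are specially constructed, and we make no claim about how often the failure occurs in applications or in floating-point arithmetic. The case $m=2$ with inner GMRES is not covered. It would also be useful to know whether later cycles typically enter the trapping region of Proposition 3.2 when the matrix has $m$ or more large eigenvalues.

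## References

[1] L. M. Carvalho, S. Gratton, R. Lago, and X. Vasseur, *A flexible generalized conjugate residual method with inner orthogonalization and deflated restarting*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 1212–1235.

[2] S. C. Eisenstat, H. C. Elman, and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 20 (1983), pp. 345–357.

[3] M. Embree, *The tortoise and the hare restart GMRES*, SIAM Rev., 45 (2003), pp. 259–266.

[4] A. Frommer, A. Nobile, and P. Zingler, *Deflation and flexible SAP-preconditioning of GMRES in lattice QCD simulation*, arXiv:1204.5463, 2012.

[5] L. Giraud, S. Gratton, X. Pinel, and X. Vasseur, *Flexible GMRES with deflated restarting*, SIAM J. Sci. Comput., 32 (2010), pp. 1858–1878.

[6] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971, 2026.

[7] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

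[8] M. Jadoui, C. Blondeau, E. Martin, F. Renac, and F.-X. Roux, *Comparative study of inner-outer Krylov solvers for linear systems in structured and high-order unstructured CFD problems*, arXiv:2404.17870, 2024.

[9] R. B. Morgan, *GMRES with deflated restarting*, SIAM J. Sci. Comput., 24 (2002), pp. 20–37.

[10] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput., 28 (2006), pp. 1651–1674.

[11] S. Röllin and W. Fichtner, *Improving the accuracy of GMRes with deflated restarting*, SIAM J. Sci. Comput., 30 (2008), pp. 232–245.

[12] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[13] V. Simoncini and D. B. Szyld, *Flexible inner-outer Krylov subspace methods*, SIAM J. Numer. Anal., 40 (2003), pp. 2219–2239.

[14] C. Vuik, *New insights in GMRES-like methods with variable preconditioners*, J. Comput. Appl. Math., 61 (1995), pp. 189–204.
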